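\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{fullpage}

\def\eps{\varepsilon}
\def\E{\mathrm{E}}
\def\Var{\mathrm{Var}}
\newcommand{\step}[1]{\medskip\noindent{\em #1}\ }
\newcommand{\pf}{\medskip\noindent{\bf Proof.}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\bf Concentration of End-to-end Delays in\\ Product-Form Networks with Overtaking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a stationary open network of FIFO single-server nodes with Poisson arrivals and independent exponential service times, the queue lengths are independent at each fixed time. A packet, however, visits the nodes at random times, and if it can be overtaken, its per-node delays can be dependent. This paper shows that the end-to-end delay still concentrates around its mean, for every topology and every multiclass Markovian routing. On a path of distinct nodes, the moment generating function of the delay is bounded by that of a gamma distribution with the same mean and an explicit scale, which depends only on the rates and loads along the path. For $H$ nodes with a fixed common rate and load, the standard deviation is $O(H^{3/4})$. Two constructions limit possible improvements. For arbitrary service rates and any common load, the scale is optimal up to a universal constant. In a network with loop-free routes and load $1/2$, the delay of a single packet can fluctuate by an amount of order at least $H^{2/3}$, so that treating the nodes as independent underestimates the variance by an unbounded factor.
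\end{abstract}

\section{Introduction}

A statistical service guarantee at a network node usually refers to a fixed time. Burchard, Liebeherr, and Patek \cite{BLP} pointed out that this is what makes such guarantees hard to concatenate: the time at which one node matters for the end-to-end service is a random variable determined by the other nodes. They dealt with this by a union bound over a grid of times, which yields time-independent guarantees if one is given a bound on the relevant time scale. They left open how to obtain such a bound, and whether it is needed. Later work in the network calculus obtained delay bounds of order $H\log H$ for $H$ nodes in series with exponentially bounded traffic \cite{CBL}, and of order $H$ under independence assumptions \cite{Fidler}. These results need a description of the cross traffic at each node, and they do not identify the leading constant of the delay.

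The same difficulty appears in the best understood model of a packet network. In the networks of Jackson \cite{Jackson} and Kelly \cite{Kelly}, the queue lengths at a fixed time are independent and have known distributions. Thus the fixed-time information is complete, and the random times are the only obstacle. On an overtake-free path, the delays of a packet at the nodes are independent \cite{WV,Melamed}. With overtaking, independence fails already for three nodes \cite{SF}. Three-node networks have been studied through boundary value problems \cite{FIM}, heavy-traffic expansions \cite{KM}, and numerical bounds \cite{KMYF}; the numerical study found independence to be a good approximation. For a fixed Jackson network in heavy traffic, the queues barely change during the passage of a packet \cite{Reiman}. We refer to \cite{BD} for a survey, and to \cite{CM} for recent tail bounds in tandem queues, where no overtaking occurs.

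For a long path in a general network, two elementary bounds are available. H\"older's inequality bounds the $(1-\eps)$-quantile of the delay by a multiple of $m\log(1/\eps)$, where $m$ is the mean delay. This allows for perfectly correlated nodes and gives no concentration. Alternatively, if a flow of rate $r$ follows the path, one can compare the delay with the number of its packets in transit, as in the distributional form of Little's law \cite{HN}. This leaves an error of order at least $\sqrt{m/r}$, and is of no use for an individual flow with few packets in transit. To our knowledge, even a law of large numbers for the delay along an arbitrary path has not been established.

The contribution of this paper is a concentration inequality that holds on every path of distinct nodes, regardless of the topology, the routing, and the rate of the flow. We show that the end-to-end delay $W$ satisfies
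\[
\E\, e^{\theta W}\le (1-\theta b)^{-m/b}\ ,\qquad |\theta|<1/b\ ,
\]
with an explicit scale $b$ that is at most a constant times the Euclidean norm of the mean per-node delays. For $H$ nodes with a fixed common rate and load, the resulting delay bound is
\[
m+O\Bigl(H^{3/4}\sqrt{\log(1/\eps)}+H^{1/2}\log(1/\eps)\Bigr)\ .
\]
We then show that the random times have a real cost. For arbitrary service rates and any common load, there is a Jackson network in which $b$ cannot be reduced by more than a universal factor. Moreover, there is a network of identical nodes with load $1/2$ in which the variance of the delay is at least of order $H^{4/3}$. The independence approximation is therefore correct to first order, and can be wrong in the order of the fluctuations. We do not determine the worst-case exponent of the variance, which lies between $4/3$ and $3/2$.

Our proof expresses the delay through snapshots of the network, taken whenever the packet changes nodes, and two error terms. One error is a martingale in forward time and the other is a martingale in reversed time. The use of such a pair goes back to Lyons and Zheng \cite{LZ}, the reversed network to Kelly \cite{Kelly}, and the approximation of a delay by a single snapshot to Reiman \cite{Reiman}. All results assume a stationary open network with Poisson arrivals, FIFO single-server nodes, and exponential service times that are drawn independently at each visit. We do not address the question of \cite{BLP} for general service curves.

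In Section~\ref{sec-prelim}, we describe the model and its time reversal. In Section~\ref{sec-upper}, we prove the concentration inequality and derive end-to-end guarantees from it. Section~\ref{sec-lower} contains the two lower bounds, and Section~\ref{sec-concl} concludes.

\section{Product-Form Preliminaries}
\label{sec-prelim}

\subsection{Network Model}

A {\em network} has finitely many nodes and finitely many packet classes, where each class belongs to one node. Node $j$ is a single server with an unlimited FIFO buffer. Its service times are independent and exponential with rate $\mu_j$, whatever the class. Packets of class $k$ arrive from outside according to a Poisson process of rate $\gamma_k\ge0$. After service, a packet of class $k$ changes to class $l$ with probability $R_{kl}$ and joins the queue at the node of that class, or it leaves with probability $R_{k0}=1-\sum_l R_{kl}$. All these random choices are independent. We assume that $I-R$ is invertible, so that the equations
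\begin{equation}
\lambda_l=\gamma_l+\sum_k\lambda_kR_{kl}
\label{eq-traffic}
\end{equation}
have a unique solution, and we discard classes with $\lambda_k=0$. The {\em load} $\rho_j$ is the sum of $\lambda_k/\mu_j$ over the classes of node $j$. We assume $0<\rho_j<1$ for all $j$. The model includes any collection of Poisson flows with fixed routes. A {\em Jackson network} has one class per node.

A {\em configuration} $x$ lists, for each node, the classes of its packets in their order in the queue.

\begin{theorem} {\bf Product Form \cite{Jackson,Kelly}.}
\label{thm-product}
The stationary distribution of the network is
\begin{equation}
\pi(x)=\prod_j\Bigl\{(1-\rho_j)\prod_{\text{packets at }j}\frac{\lambda_k}{\mu_j}\Bigr\}\ ,
\end{equation}
where $k$ denotes the class of the packet. Under $\pi$, the numbers $Q_j$ of packets at the nodes are independent, with $\Pr\{Q_j\ge n\}=\rho_j^n$.
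\end{theorem}

\subsection{Delays and Effective Service Curves}

A {\em path} is a sequence of $H$ distinct nodes, which we label $1,\dots,H$. The network may have any number of further nodes. We start the network in the distribution $\pi$ and, at time $\tau_0=0$, add a packet at the end of the queue of node 1. This packet, called the {\em probe}, is served like any other, follows the path, and then leaves. All other packets are called {\em ordinary}. If packets of the network take the path as their route with positive probability, the probe has the delay distribution of a typical such packet, because Poisson arrivals see the stationary distribution and routes can be sampled in advance.

Let $\tau_j$ be the time at which the probe leaves node $j$. The per-node and end-to-end delays are
\[
W_j=\tau_j-\tau_{j-1}\ ,\qquad W=\tau_H\ .
\]
We write $Q_j(t)$ for the number of ordinary packets at node $j$ at time $t$, including a packet in service.

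Following \cite{BLP}, a function $\mathcal S$ is an {\em effective service curve} with violation probability $\eps$ for a flow with cumulative arrivals $A$ and departures $D$ if, for each $t\ge0$,
\begin{equation}
\Pr\Bigl\{D(t)\ge\inf_{0\le s\le t}\{A(t-s)+\mathcal S(s)\}\Bigr\}\ge1-\eps\ .
\label{eq-eff}
\end{equation}
Here, $A(t)$ counts the packets that enter in $[0,t)$, and $D(t)$ counts those among them that leave before time $t$. Let $\delta_d$ be zero on $[0,d]$ and infinite afterwards. For $\mathcal S=\delta_d$, the event in Eqn.~(\ref{eq-eff}) is $D(t)\ge A(t-d)$.

\subsection{Time Reversal}

The {\em reversed network} has the same nodes, classes, and service rates, and the parameters
\begin{equation}
\hat\gamma_k=\lambda_kR_{k0}\ ,\qquad \hat R_{lk}=\lambda_kR_{kl}/\lambda_l\ ,\qquad \hat R_{l0}=\gamma_l/\lambda_l\ .
\label{eq-reversed}
\end{equation}
It has the same $\lambda_k$ and the same distribution $\pi$. The next lemma is a form of Kelly's reversal argument and of the arrival theorem \cite{Kelly}. Since we reverse time on the random interval $[0,W]$, we include a proof in the appendix.

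\begin{lemma}
\label{lem-reverse}
\begin{enumerate}
\item Read the trajectory of the network on $[0,W]$ backwards in time, and reverse the order within each queue. The result is distributed as the trajectory of the reversed network with a probe on the path $H,\dots,1$.
\item For each $i=0,\dots,H$, the configuration of the ordinary packets at time $\tau_i$ has the distribution $\pi$.
\end{enumerate}
\end{lemma}

By the second part, $W_j$ is a geometric sum of exponential service times, and hence is itself exponential. We set
\begin{equation}
m_j=\E\, W_j=\frac{1}{\mu_j(1-\rho_j)}\ ,\qquad m=\E\, W=\sum_{j=1}^Hm_j\ ,\qquad m^*=\max_{j\le H}m_j\ .
\end{equation}

\section{Statistical End-to-end Delay Bounds}
\label{sec-upper}

Our bounds involve the following quantities, where $j$ ranges over the nodes of the path:
\begin{equation}
\beta_j=\frac{1}{\mu_j\log(1/\rho_j)}\ ,\qquad
\beta=\max_j\beta_j\ ,\qquad
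\eta=\max_j\frac1{\mu_j}\ ,\qquad
v=\Bigl(\sum_j\frac{\beta_j}{\mu_j}\Bigr)^{1/2}\ .
\end{equation}
The {\em scale} of the path is
\begin{equation}
b=\Bigl(\sqrt{\beta+2v}+\sqrt{6\eta+2v}\Bigr)^2\ .
\label{eq-scale}
\end{equation}
Since $\beta_j\le m_j$ and $1/\mu_j\le m_j$, we have
\begin{equation}
8v\le b\le14\,m^*+8v\ ,\qquad v^2\le\sum_jm_j^2\le m\,m^*\ .
\label{eq-scale-bound}
\end{equation}

\begin{theorem} {\bf Concentration of the End-to-end Delay.}
\label{thm-main}
For every network as in Section~\ref{sec-prelim} and every path of distinct nodes,
\begin{equation}
\E\, e^{\theta W}\le(1-\theta b)^{-m/b}\qquad\mbox{for all }|\theta|<1/b\ .
\label{eq-main}
\end{equation}
\end{theorem}

The right hand side is the moment generating function of a gamma distribution with mean $m$ and scale $b$. When $m/b$ is an integer, it describes $m/b$ independent nodes with mean delay $b$ each. For comparison, independent per-node delays satisfy Eqn.~(\ref{eq-main}) with $m^*$ in place of $b$, and H\"older's inequality gives it with $m$ in place of $b$. For $H$ identical nodes with a fixed load, $m^*$, $b$, and $m$ are of order $1$, $\sqrt H$, and $H$, respectively. On short paths H\"older's inequality can be better; at load $0.9$, we have $b<m$ for $H\ge12$. For identical nodes with $H(1-\rho)\to0$, we have $b/m^*\to1$, so the scale approaches that of independent nodes.

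\begin{corollary} {\bf End-to-end Guarantees.}
\label{cor-main}
In the setting of Theorem~\ref{thm-main}, let $0<\eps<1$ and
\begin{equation}
d=m+\sqrt{2mb\log(1/\eps)}+b\log(1/\eps)\ .
\label{eq-d}
\end{equation}
\begin{enumerate}
\item {\bf Delay Bounds.} We have $\Var(W)\le mb$, and
\[
\Pr\{W>d\}\le\eps\ ,\qquad \Pr\bigl\{W<m-\sqrt{2mb\log(1/\eps)}\bigr\}\le\eps\ .
\]
\item {\bf Law of Large Numbers.} Along any sequence of networks and paths, $W/m\to1$ in probability if and only if $m^*/m\to0$.
\item {\bf Effective Network Service Curve.} For a Poisson flow of the network whose fixed route is the path, $\delta_d$ is an effective service curve with violation probability $\eps(1+\log(1/\eps))$.
\end{enumerate}
\end{corollary}

To prove the theorem, we replace the queue that the probe finds at node $j$ by a weighted average of the queue lengths at node $j$ at the earlier times $\tau_i$. Looking far back lets many nodes share one snapshot, in which they are independent. It also increases the error of the replacement. The following lemma provides weights that balance these effects. The number $c_j(h)$ is the total weight that node $j$ gives to the times $\tau_0,\dots,\tau_{h-1}$.

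\begin{lemma}
\label{lem-weights}
For each $\kappa>0$, there are numbers $\ell_0,\dots,\ell_{H-1}\ge0$ and, for each $j=1,\dots,H$, numbers $0=c_j(0)\le c_j(1)\le\dots\le c_j(j)=1$, such that
\begin{align}
\beta_j\bigl(c_j(i+1)-c_j(i)\bigr)&\le\ell_i &&\mbox{for }0\le i<j\le H\ ,\label{eq-w1}\\
\sum_{j>h}c_j(h)^2/\mu_j&\le\kappa &&\mbox{for }1\le h\le H\ ,\label{eq-w2}\\
\sum_i\ell_i&=\beta+\frac{v^2}{3\kappa}\ .\label{eq-w3}
\end{align}
\end{lemma}

\pf
Set $c_j(j)=1$. For $i=H-1,\dots,1$, in this order, define
\[
c_j(i)=\bigl(c_j(i+1)-\ell_i/\beta_j\bigr)^+\qquad (j>i)\ ,
\]
where $\ell_i$ is the smallest nonnegative number for which Eqn.~(\ref{eq-w2}) holds at $h=i$. For $0\le\ell<\ell_i$, minimality gives
\[
\kappa<\sum_{j>i}\frac1{\mu_j}\Bigl(\bigl(c_j(i+1)-\ell/\beta_j\bigr)^+\Bigr)^2\ .
\]
Integrating over $\ell$, we obtain
\[
\kappa\,\ell_i\le\sum_{j>i}\frac{\beta_j}{3\mu_j}\bigl(c_j(i+1)^3-c_j(i)^3\bigr)\ .
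\]
The sum over $i\ge1$ telescopes and shows that $\sum_{i\ge1}\ell_i\le v^2/(3\kappa)$. Finally, set $c_j(0)=0$ and define $\ell_0$ by Eqn.~(\ref{eq-w3}). Then $\ell_0\ge\beta$, which gives Eqn.~(\ref{eq-w1}) for $i=0$.
\done

\noindent{\bf Proof of Theorem~\ref{thm-main}.}\
We apply Lemma~\ref{lem-weights} with $\kappa=v/6$, and write
\[
p_{ji}=c_j(i+1)-c_j(i)\ ,\qquad B=\sum_i\ell_i=\beta+2v\ .
\]
The first step splits $W$ into three terms. The next two steps estimate these terms, and the last step combines the estimates.

\step{Step 1: A sample path identity.}
Consider the interval $(\tau_{h-1},\tau_h]$, which the probe spends at node $h$. Within this interval, let $U_{jh}$ be the time during which node $j$ is busy, let $D_{jh}$ be the number of service completions at node $j$, and let $A_{jh}$ be the number of arrivals of ordinary packets at node $j$. A packet that returns immediately to the same node counts in both $D_{jh}$ and $A_{jh}$. The completion of the probe counts in $D_{jj}$, and $U_{jj}=W_j$.

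Fix $i<j$. Since node $j$ is FIFO, its completions in $(\tau_i,\tau_j]$ belong to the ordinary packets present at time $\tau_i$, the ordinary arrivals in $(\tau_i,\tau_{j-1}]$, and the probe. Thus,
\[
\sum_{h=i+1}^jD_{jh}=Q_j(\tau_i)+\sum_{h=i+1}^{j-1}A_{jh}+1\ .
\]
With $Y_{ji}=(Q_j(\tau_i)+1)/\mu_j$, this can be written as
\begin{equation}
W_j=Y_{ji}+\sum_{h=i+1}^{j}\Bigl(U_{jh}-\frac{D_{jh}}{\mu_j}\Bigr)
+\sum_{h=i+1}^{j-1}\Bigl(\frac{A_{jh}}{\mu_j}-U_{jh}\Bigr)\ .
\end{equation}
We multiply by $p_{ji}$ and sum over all $0\le i<j\le H$. Since $\sum_{i<h}p_{ji}=c_j(h)$, we obtain $W=S+F+G$, where
\begin{equation}
S=\sum_{i<j}p_{ji}Y_{ji}\ ,\quad
F=\sum_{h\le j}c_j(h)\Bigl(U_{jh}-\frac{D_{jh}}{\mu_j}\Bigr)\ ,\quad
G=\sum_{h<j}c_j(h)\Bigl(\frac{A_{jh}}{\mu_j}-U_{jh}\Bigr)\ .
\end{equation}

\step{Step 2: Estimates in forward and reversed time.}
Completions at node $j$ have intensity $\mu_j$ while the node is busy, and completions at different nodes never coincide. For any constants $z_{jh}$, the process that equals $z_{jh}$ on $(\tau_{h-1},\tau_h]$ is predictable. The exponential supermartingale for point processes \cite{Bremaud} therefore gives
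\begin{equation}
\E\exp\Bigl\{\sum_{j,h}\bigl(z_{jh}D_{jh}-\mu_jU_{jh}(e^{z_{jh}}-1)\bigr)\Bigr\}\le1\ .
\label{eq-forward}
\end{equation}
Under time reversal, arrivals become completions. For $j\ne h$, the variable $A_{jh}$ is the number of completions at node $j$ in the reversed trajectory while the probe is at node $h$, and the busy time $U_{jh}$ is unchanged. By Lemma~\ref{lem-reverse}, we may apply Eqn.~(\ref{eq-forward}) to the reversed network and obtain
\begin{equation}
\E\exp\Bigl\{\sum_{j\ne h}\bigl(z_{jh}A_{jh}-\mu_jU_{jh}(e^{z_{jh}}-1)\bigr)\Bigr\}\le1\ .
\label{eq-backward}
\end{equation}
Note that the routing does not appear in this estimate of the arrivals.

Let $|u|\le1/\eta$. We take $z_{jh}=-u\,c_j(h)/\mu_j$ for $h\le j$ in Eqn.~(\ref{eq-forward}), and $z_{jh}=u\,c_j(h)/\mu_j$ for $h<j$ in Eqn.~(\ref{eq-backward}), with all other $z_{jh}$ equal to zero. This yields
\begin{equation}
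\E\exp\Bigl\{uF-\tfrac34u^2(\kappa+\eta)W\Bigr\}\le1\ ,\qquad
\E\exp\Bigl\{uG-\tfrac34u^2\kappa W\Bigr\}\le1\ .
\label{eq-FG}
\end{equation}
Here, we have used that $e^z-1-z\le\frac34z^2$ for $|z|\le1$, that $U_{jh}\le W_h$, and Eqn.~(\ref{eq-w2}). The terms with $j=h$ account for $\eta$.

\step{Step 3: The snapshots.}
Let $\varphi(z)=-z-\log(1-z)$ for $z<1$. This function is nonnegative and convex, with $\varphi(0)=0$. If $X$ is exponential with rate $\log(1/\rho_j)$, then $\lfloor X\rfloor$ has the distribution of $Q_j$ under $\pi$ and is independent of $X-\lfloor X\rfloor$. By Jensen's inequality, the centered moment generating function of $\lfloor X\rfloor$ is at most that of $X$. With Lemma~\ref{lem-reverse}, this shows that
\begin{equation}
\log\E\, e^{s(Y_{ji}-m_j)}\le\varphi(s\beta_j)\qquad\mbox{for }s\beta_j<1\ .
\label{eq-geom}
\end{equation}
If $\ell_i=0$, then $p_{ji}=0$ for all $j$, and we omit this index $i$. For $uB<1$, we have
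\begin{align}
\log\E\, e^{u(S-m)}
&\le\sum_i\frac{\ell_i}{B}\log\E\exp\Bigl\{\frac{uB}{\ell_i}\sum_{j>i}p_{ji}(Y_{ji}-m_j)\Bigr\}\label{eq-S1}\\
&\le\sum_i\frac{\ell_i}{B}\sum_{j>i}\varphi\Bigl(uB\,\frac{\beta_jp_{ji}}{\ell_i}\Bigr)\label{eq-S2}\\
&\le\frac{\varphi(uB)}{B}\sum_j\beta_j\ \le\ \frac mB\,\varphi(uB)\ .\label{eq-S3}
\end{align}
Eqn.~(\ref{eq-S1}) is H\"older's inequality with exponents $B/\ell_i$. Eqn.~(\ref{eq-S2}) uses Eqn.~(\ref{eq-geom}) and the independence of the $Y_{ji}$ for fixed $i$, which follows from Theorem~\ref{thm-product} and Lemma~\ref{lem-reverse}. Eqn.~(\ref{eq-S3}) uses that $\varphi(yz)\le y\varphi(z)$ for $y\in[0,1]$, which applies by Eqn.~(\ref{eq-w1}). Equivalently,
\begin{equation}
\E\, e^{uS}\le(1-uB)^{-m/B}\qquad\mbox{for }uB<1\ .
\label{eq-S}
\end{equation}

\step{Step 4: Combining the estimates.}
Set $B_2=6(2\kappa+\eta)=6\eta+2v$, and
\[
\omega=\frac{\sqrt{B_2}}{\sqrt B+\sqrt{B_2}}\ ,\qquad B_1=\frac{B}{1-\omega}\ ,\qquad a=\frac{B_2}{4\omega}\ .
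\]
Then $b=B_1+4a$. For real $s$ and $u=2s/\omega$, Step 1 gives
\[
(s-as^2)W=(1-\omega)\frac{sS}{1-\omega}
+\frac\omega2\Bigl(uF-\tfrac34u^2(\kappa+\eta)W\Bigr)
+\frac\omega2\Bigl(uG-\tfrac34u^2\kappa W\Bigr)\ .
\]
By H\"older's inequality and Eqs.~(\ref{eq-FG}) and (\ref{eq-S}),
\begin{equation}
\E\, e^{(s-as^2)W}\le(1-sB_1)^{-m/B_1}\qquad\mbox{if }sB_1<1\mbox{ and }|s|\le\frac{\omega}{2\eta}\ .
\label{eq-combined}
\end{equation}
Given $|\theta|<1/b$, let $s=2\theta/(1+\sqrt{1-4a\theta})$, so that $s-as^2=\theta$. We have $|s|<2/b<1/(2a)\le\omega/(3\eta)$. Also $|s|B_1<1$, because $s\le\theta/(1-4a\theta)$ for $\theta\ge0$ and $|s|\le|\theta|$ for $\theta\le0$. Hence, Eqn.~(\ref{eq-combined}) applies, and it remains to prove that
\begin{equation}
-\frac1{B_1}\log(1-sB_1)\le-\frac1b\log(1-\theta b)\ .
\label{eq-compare}
\end{equation}
Both sides vanish at $\theta=0$. Their derivatives in $\theta$ are the reciprocals of the positive numbers $(1-sB_1)(1-2as)$ and $1-\theta b$. The difference of these numbers is
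\[
(1-sB_1)(1-2as)-(1-\theta b)=as\,(2+sB_1-4as)\ ,
\]
which has the sign of $\theta$, since the last factor is positive. Integrating from $0$ to $\theta$ proves Eqn.~(\ref{eq-compare}) for both signs of $\theta$.
\done

\noindent{\bf Proof of Corollary~\ref{cor-main}.}\
Theorem~\ref{thm-main} states that $\log\E\, e^{\theta(W-m)}\le(m/b)\varphi(\theta b)$. The second-order terms at $\theta=0$ give the variance bound. Let $y=\sqrt{2b\log(1/\eps)/m}$. The upper tail bound is Chernoff's bound with $\theta b=y/(1+y)$, using $\varphi(z)\le z^2/(2(1-z))$ for $0\le z<1$. The lower tail bound is trivial if $y\ge1$. Otherwise, it is Chernoff's bound with $\theta b=-y$, using $\varphi(z)\le z^2/2$ for $z\le0$.

If $m^*/m\to0$, then $\Var(W/m)\le b/m\to0$ by Eqn.~(\ref{eq-scale-bound}). Conversely, $W$ is at least as large as an exponential variable with mean $m^*$, so that $\Pr\{W>2m\}\ge e^{-2m/m^*}$. This proves the second claim.

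For the third claim, let $r$ be the rate of the flow. Its packets stay in order. Hence, $D(t)<A(t-d)$ requires that, for some $u>0$, a packet enters at time $t-d-u$, is followed by no packet of the flow for $u$ time units, and has a delay greater than $d$. For a typical packet, these two properties have probability $e^{-ru}$ and at most $\eps$, respectively. By Campbell's formula, the violation probability is at most $\int_0^\infty r\min\{e^{-ru},\eps\}\,du=\eps(1+\log(1/\eps))$.
\done

\section{Lower Bounds for Paths with Overtaking}
\label{sec-lower}

Independent per-node delays would give $W$ a tail with decay rate $1/m^*$ and the variance $\sum_jm_j^2$. We next show that each of these predictions can fail by an unbounded factor. In the first construction, the path is a route of small positive probability. In the second, it is taken only by the probe.

\subsection{Optimality of the Scale}

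Define
\[
\theta^*=\limsup_{d\to\infty}\ -\frac1d\log\Pr\{W>d\}\ .
\]
Theorem~\ref{thm-main} implies that $\theta^*\ge1/b$ in every network.

\begin{theorem} {\bf Optimality of the Scale.}
\label{thm-scale}
There is a universal constant $C$ with the following property. For every $H$, all rates $\mu_1,\dots,\mu_H>0$, and every $\rho\in(0,1)$, there is a Jackson network with load $\rho$ at all nodes, and a path with these rates in this order, such that $\theta^*\le C/b$.
\end{theorem}

For this path, $\E\, e^{\theta W}$ is infinite when $\theta>C/b$. Thus, for a common load, neither the scale in Eqn.~(\ref{eq-main}) nor the last term of Eqn.~(\ref{eq-d}) can be reduced by more than the factor $C$.

The network has the nodes $0,1,\dots,H$, with $\mu_0=\mu_1+\dots+\mu_H$, and depends on a parameter $p\in(0,1)$. Packets arrive from outside at node $j$ with rate $p\rho\mu_j$. After service at any node, a packet leaves with probability $p$, and moves to node $j$ with probability $(1-p)\mu_j/(2\mu_0)$. Eqn.~(\ref{eq-traffic}) is solved by $\lambda_j=\rho\mu_j$. We write $\alpha=\log(1/\rho)$.

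When $p$ is small and all nodes are busy, the queues have almost no drift. A large backlog can then be moved along with the probe by small deviations in the rates, and delay it many times. In the next lemma, $q_{ji}$ prescribes the scaled backlog of node $j$ at time $\tau_i$, and node 0 serves as a reservoir. The proof is a standard change of measure \cite{SW}.

\begin{lemma}
\label{lem-steer}
Let $q_{ji}>0$ for $1\le j\le H$ and $0\le i\le H$, with $\sum_jq_{ji}<\bar q$ for all $i$. Set $\Delta_i=\min\{q_{i,i-1},q_{ii}\}/\mu_i$ and $T=\sum_{i=1}^H\Delta_i$. Then
\begin{equation}
\limsup_{p\to0}\ \theta^*\le\frac1T\Bigl(\alpha\bar q+\sum_{i=1}^H\sum_{j=1}^H\frac{(q_{ji}-q_{j,i-1})^2}{\mu_j\Delta_i}\Bigr)\ .
\label{eq-steer}
\end{equation}
\end{lemma}

\pf
Let $t_i=\Delta_1+\dots+\Delta_i$, $q_{0i}=\bar q-\sum_{j\ge1}q_{ji}$, and $x_{ji}=(q_{ji}-q_{j,i-1})/\Delta_i$. For large $n$, define a modified process on $[0,nT]$ as follows. It starts with $\lfloor nq_{j0}\rfloor$ ordinary packets at node $j$. There are no external arrivals, and no ordinary packet leaves. An ordinary packet in service at node $j$ moves to node $j'$ with rate $\mu_j\mu_{j'}/(2\mu_0)$, with one change. During $[nt_{i-1},nt_i)$, for each $j\ge1$, the rate of moves $0\to j$ is raised from $\mu_j/2$ by the positive part $x_{ji}^+$, and the rate of moves $j\to0$ is raised from $\mu_j/2$ by the negative part $x_{ji}^-$. The probe keeps its original service rates.

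As long as all nodes are busy, the moves of ordinary packets form Poisson processes. They are interrupted only by the service times of the probe, whose distribution does not depend on $n$. Before they are raised, the rates are symmetric in $j$ and $j'$. By the law of large numbers, $Q_j(nt)/n$ therefore converges in probability, uniformly on $[0,T]$, to the linear interpolation of the values $q_{ji}$ at the times $t_i$. These limits are positive, so no queue empties, with probability tending to one. In the limit, the scaled number of completions at node $i$ is continuous and strictly increasing in time, and its increment on $[t_{i-1},t_i]$ is
\[
\mu_i\Delta_i+(q_{i,i-1}-q_{ii})^+=q_{i,i-1}\ .
\]
This is the scaled backlog of node $i$ at time $t_{i-1}$. By induction, $\tau_i/n\to t_i$ for $i<H$, and for each $\delta>0$ the probe is still in the network at time $n(T-\delta)$, with probability tending to one.

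The modified process is absolutely continuous with respect to the original one. Its initial state has probability $e^{-n\alpha\bar q+O(1)}$ under $\pi$. By the same law of large numbers, its log-likelihood ratio, divided by $n$, converges in probability under the modified law to
\[
I_p=\alpha\bar q+\sum_i\Delta_i\sum\bigl(\tilde r\log(\tilde r/r)-\tilde r+r\bigr)\ .
\]
The inner sum runs over all moves, external arrivals, and exits, with original rate $r$ and modified rate $\tilde r$ in the $i$-th interval. Consequently, $\Pr\{W>n(T-\delta)\}\ge\frac12e^{-n(I_p+\delta)}$ for large $n$, and $\theta^*\le I_p/T$. As $p\to0$, only the raised rates contribute to the sum. Raising $r=\mu_j/2$ by $x\ge0$ contributes $(r+x)\log(1+x/r)-x\le x^2/\mu_j$, which proves Eqn.~(\ref{eq-steer}).
\done

\noindent{\bf Proof of Theorem~\ref{thm-scale}.}\
Since $W\ge W_j$, we always have $\theta^*\le1/m^*$. By Eqn.~(\ref{eq-scale-bound}), it suffices to bound $\theta^*v$ by a universal constant for small $p$. This is clear if $v<\eta$, because $\eta\le m^*$. Assume that $\eta\le v$. Let $s_j=1/\mu_j$, and choose the unit of time so that $\sum_{j=1}^Hs_j^2=1$. With $\zeta=\sqrt\alpha$, we then have $v=1/\zeta$ and $\zeta s_j\le1$.

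\step{Step 1: Backlog profiles.}
Let $u_i=\sum_{j\le i}s_j^2$ and $I_i=[u_{i-1},u_i]$. Define
\[
f_j(u)=\zeta s_j\,e^{-\zeta|u-u_j|/s_j}\ ,\qquad L=\sum_jf_j\ .
\]
Rank the nodes of the path by decreasing $s_j$, breaking ties arbitrarily. Let $L_j$ be the sum of $f_j$ and all $f_i$ with $i$ ranked before $j$, and set $g_j=f_j/(1+L_j)^2$. Then
\begin{equation}
g_j\le\zeta s_j\ ,\qquad \sum_jg_j\le\int_0^{L}\frac{dy}{(1+y)^2}<1\ .
\label{eq-g}
\end{equation}
Each term of $L_j$ has a logarithm with Lipschitz constant at most $\zeta/s_j$. The same is therefore true of $1+L_j$, and $\log g_j$ has Lipschitz constant at most $3\zeta/s_j$.

\step{Step 2: The cost of the profiles.}
We apply Lemma~\ref{lem-steer} with $q_{ji}=g_j(u_i)/\zeta$ and $\bar q=1/\zeta$, so that $\alpha\bar q=\zeta$. Let $K_i=(1+L_i(u_i))^2$ and $K=\sum_is_i^2K_i$. On $I_i$, the function $\log g_i$ varies by at most $3\zeta s_i\le3$. It follows that
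\begin{equation}
\Delta_i\ge e^{-3}s_i^2/K_i\ ,\qquad T\ge e^{-3}/K\ ,
\end{equation}
where the second bound uses the Cauchy--Schwarz inequality. The same inequality and Eqn.~(\ref{eq-g}) give
\begin{equation}
\sum_js_j(q_{ji}-q_{j,i-1})^2\le\frac{s_i^2}{\zeta^2}\int_{I_i}\sum_js_j\,(g_j')^2\,du
\le9s_i^2\int_{I_i}\sum_j\frac{g_j^2}{s_j}\,du\le9\zeta s_i^4\ .
\end{equation}
Thus, the right hand side of Eqn.~(\ref{eq-steer}) is at most $e^3K(1+9e^3K)\,\zeta$.

\step{Step 3: A universal bound on $K$.}
For $u\in I_i$, we have $1+L_i(u_i)\le e\,(1+L(u))$. Since $\int_{\mathbb R}L=2$,
\[
K\le e^2\int_0^1(1+L)^2\,du\le e^2\Bigl(5+\int_{\mathbb R}L^2\,du\Bigr)\ .
\]
Suppose that $s_i\le s_j$. Then $|u-u_i|/(2s_i)+|u-u_j|/s_j\ge|u_i-u_j|/(2s_j)$, and hence
\[
\int_{\mathbb R}f_if_j\,du\le4\zeta s_js_i^2\,e^{-\zeta|u_i-u_j|/(2s_j)}
\le4\sqrt e\,\zeta s_j\int_{I_i}e^{-\zeta|u-u_j|/(2s_j)}\,du\ .
\]
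The last inequality uses that $\zeta s_i^2/(2s_j)\le1/2$. For fixed $j$, the sum over all such $i$ is at most $16\sqrt e\,s_j^2$. Therefore, $\int_{\mathbb R}L^2\le32\sqrt e$. This bounds $K$, and with it $\theta^*v=\theta^*/\zeta$ for sufficiently small $p$, by a universal constant.
\done

\subsection{Fluctuations of the End-to-end Delay}

Theorem~\ref{thm-scale} concerns rare events, in a network where packets circulate for a long time. The next result concerns typical fluctuations, in a network where no packet visits a node twice.

\begin{theorem} {\bf Superlinear Variance.}
\label{thm-fluct}
There is a constant $c>0$ such that, for all sufficiently large $H$, there is a Jackson network of $H$ nodes with rate $1$ and load $1/2$, in which the routing of ordinary packets is feed-forward, and a path through all of its nodes, with
\begin{equation}
\E\,|W-m|\ge c\,H^{2/3}\ .
\end{equation}
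In particular, $\Var(W)\ge c^2H^{4/3}$, whereas $\sum_j\Var(W_j)=4H$.
\end{theorem}

For a constant $\Lambda\ge1$ to be chosen, let
\[
w=\lceil\Lambda H^{2/3}\rceil\ ,\qquad n=\lfloor H/(2w)\rfloor\ .
\]
In this subsection, we label nodes by their place in the network rather than on the path. The nodes $x=1,\dots,nw$ form a {\em line}, which a Poisson flow of rate $1/2$ traverses in increasing order. Each of the other nodes is {\em isolated}, and serves its own one-hop Poisson flow of rate $1/2$. For $i=1,\dots,n$, the probe first visits the line nodes
\[
iw,\ iw-1,\ \dots,\ (i-1)w+1\ ,
\]
which we call the $i$-th {\em pass}, and then $w$ new isolated nodes. It visits any remaining isolated nodes at the end. On average, the probe advances by $w$ line nodes in time $4w$. This matches the speed at which fluctuations of the traffic travel along the line, so that the probe crosses the same fluctuation in every pass.

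Let $J(0,t)$ be the number of external arrivals to the line in $(0,t]$, and let
\[
J(x,t)=J(0,t)-\sum_{y=1}^xQ_y(t)\ .
\]
Then $J(x,\cdot)$ increases by one whenever an ordinary packet leaves node $x$. We generate the service at each node by a Poisson clock of rate one, whose rings release the packet at the head of the queue, if there is one. Let $J^\circ$ be the corresponding function without the probe, for the same initial state, arrivals, and clocks.

We use two known facts about $J^\circ$. By Burke's theorem \cite{Burke}, each $J^\circ(x,\cdot)$ has the increments of a Poisson process of rate $1/2$, and the line is a segment of a stationary doubly infinite series of queues. That system is the rate-one totally asymmetric zero range process. Bal\'azs and Komj\'athy \cite{BK} proved that its current across a characteristic during a time $t$ has a variance of order $t^{2/3}$. The characteristic speed is $(1-\rho)^2=1/4$. In our notation, their upper bound states that, for a universal constant $C_0$,
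\begin{equation}
\E\bigl(J^\circ(x+k,t+4k)-J^\circ(x,t)-k\bigr)^2\le C_0\,k^{2/3}
\label{eq-BK}
\end{equation}
for all $t\ge0$ and all integers $x,k\ge0$ with $x+k\le nw$.

\medskip
\noindent{\bf Proof of Theorem~\ref{thm-fluct}.}\
We write $O_1(y)$ for a random variable whose expected absolute value is at most a constant times $y$, with a constant that does not depend on $H$, $\Lambda$, or the pass. Let $\sigma_i$ and $\sigma_i'$ be the times at which the $i$-th pass begins and ends. Their means are $\bar\sigma_i=4(i-1)w$ and $\bar\sigma_i'=\bar\sigma_i+2w$. Let $Z_i=\sigma_i'-\sigma_i-2w$ be the centered duration of the pass.

\step{Step 1: Delays and packet counts.}
Let $N_x$ be the number of ordinary packets that the probe finds at line node $x$, and let $M_x$ be the number that it leaves behind there. If it stays at node $x$ from time $t$ to time $t'$, then $N_x=J(x-1,t)-J(x,t)$ and $M_x=J(x-1,t')-J(x-1,t)$. The sum of $N_x+M_x$ over the $i$-th pass telescopes to
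\begin{equation}
X_i=J\bigl((i-1)w,\sigma_i'\bigr)-J(iw,\sigma_i)\ .
\label{eq-X}
\end{equation}
Given the past, the delay $W_x$ at node $x$ is a sum of $N_x+1$ exponential variables with mean one. The variables $W_x-N_x-1$, taken in the order of the path, are therefore martingale differences with variance $\E(N_x+1)=2$, and their sum is $O_1(\sqrt H)$. Time reversal exchanges $N_x$ and $M_x$. By Lemma~\ref{lem-reverse}, the sum of the variables $W_x-M_x-1$ is also $O_1(\sqrt H)$. Adding the two sums gives
\begin{equation}
2\sum_{i=1}^nZ_i=\sum_{i=1}^n(X_i-2w)+O_1(\sqrt H)\ .
\label{eq-count}
\end{equation}

\step{Step 2: The effect of the probe on the line.}
A ring at node $x$ replaces $J(x)$ by $\min\{J(x)+1,J(x-1)\}$, and likewise for $J^\circ$. The only exception is the ring that releases the probe, which does not change $J$. The update is monotone, so $J\le J^\circ$. A ring that acts on both functions preserves any bound $J^\circ(x)-J(x)\le k(x)$ with $k$ nondecreasing in $x$.

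We claim that, while the probe is at node $y$ in the $i$-th pass, such a bound holds with $k(x)=i-1$ for $x\le y$ and $k(x)=i$ for $x>y$. Indeed, the ring that releases the probe from node $y$ changes the difference only at $y$, and by at most one. At the end of the pass, the difference is at most $i$ everywhere. The claim follows by induction, and shows that at all times
\begin{equation}
0\le J^\circ-J\le n\le H^{1/3}\ .
\label{eq-perturb}
\end{equation}

\step{Step 3: Replacing random times by fixed times.}
The delays within one pass are independent. To see this, recall that when the probe reaches node $x$, the queue lengths at nodes $1,\dots,x$ are independent and stationary. The delay $W_x$ depends only on the queue and the clock at node $x$. It is thus independent of the further evolution of nodes $1,\dots,x-1$ in the absence of the probe, and this evolution is stationary. The state of these nodes when the probe leaves node $x$ is therefore independent of $W_x$. Together with later arrivals and rings, that state determines the rest of the pass.

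The delays at the isolated nodes are independent as well. Each pass, and each group of $w$ isolated nodes, thus has a duration with standard deviation $2\sqrt w$. By the triangle inequality, $\sigma_i$ and $\sigma_i'$ have standard deviations at most $4n\sqrt w\le\Gamma$, where $\Gamma=2H^{2/3}$.

For fixed $x$ and $t$, let $V(u)=J^\circ(x,t+u)-J^\circ(x,t)-u/2$ for $u\ge-t$. This is a compensated Poisson process in each direction of time, so Doob's inequality gives $\E\sup_{|u|\le y}V(u)^2\le4y$. Splitting the range of $1+|u|/\Gamma$ at the powers of two, we obtain
\[
\E\sup_u\frac{V(u)^2}{(1+|u|/\Gamma)^2}\le\sum_{k\ge0}4^{-k}\cdot4\cdot2^{k+1}\Gamma=16\,\Gamma\ .
\]
By the Cauchy--Schwarz inequality, $\E|V(u)|\le8\sqrt\Gamma$ for every random $u\ge -t$ with $\E\, u^2\le\Gamma^2$, however it depends on $V$. We apply this to both terms of Eqn.~(\ref{eq-X}). With Eqn.~(\ref{eq-perturb}), it gives
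\begin{equation}
X_i=J^\circ\bigl((i-1)w,\bar\sigma_i'\bigr)-J^\circ(iw,\bar\sigma_i)+\tfrac12Z_i+O_1(H^{1/3})\ .
\label{eq-fixed}
\end{equation}

\step{Step 4: The common fluctuation.}
We use Eqn.~(\ref{eq-BK}) with $k=(i-1)w\le H$, once at $(x,t)=(0,2w)$ and once at $(x,t)=(w,0)$. Eqn.~(\ref{eq-fixed}) becomes
\begin{equation}
X_i-2w=\xi+\tfrac12Z_i+O_1(H^{1/3})\ ,\qquad \xi=J^\circ(0,2w)-J^\circ(w,0)-2w\ ,
\end{equation}
where $\xi$ does not depend on $i$. We insert this into Eqn.~(\ref{eq-count}) and solve for $\sum_iZ_i$. Since the isolated nodes contribute $O_1(\sqrt H)$ to $W-m$, the result is
\begin{equation}
W-m=\tfrac23\,n\,\xi+O_1\bigl(nH^{1/3}+\sqrt H\bigr)\ .
\end{equation}
Now $\xi+2w$ is the sum of a Poisson variable with mean $w$ and of $w$ geometric variables with mean one, all independent. By the central limit theorem, $\E|\xi|\ge c_1\sqrt w$ for large $w$, with a universal $c_1>0$. Hence, for a universal $C_1$,
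\[
\E\,|W-m|\ge\bigl(\tfrac23c_1\sqrt\Lambda-C_1\bigr)\,nH^{1/3}-C_1\sqrt H\ .
\]
Choose $\Lambda$ so that the factor in parentheses is at least one. Since $n\ge H^{1/3}/(4\Lambda)$ for large $H$, the theorem follows with $c=1/(8\Lambda)$.
\done

\section{Conclusions}
\label{sec-concl}

We have studied how much of the fixed-time independence in an open FIFO product-form network carries over to the random times at which a packet visits the nodes. On every path of distinct nodes, the end-to-end delay obeys a gamma bound with the exact mean (Theorem~\ref{thm-main}). This yields a law of large numbers, and an effective network service curve that requires no assumption on a time scale or on the topology (Corollary~\ref{cor-main}). The dependence caused by overtaking is nevertheless substantial. For a fixed common load, the worst-case scale of the tail is, up to constants, the Euclidean norm of the mean per-node delays, rather than their maximum (Theorem~\ref{thm-scale}). The variance can grow faster than linearly in the number of nodes (Theorem~\ref{thm-fluct}).

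Several questions remain. For identical nodes with load $1/2$, the largest possible standard deviation lies between the orders $H^{2/3}$ and $H^{3/4}$, and we do not know its exponent. We have shown that the scale $b$ is optimal only when the nodes of the path have a common load. Finally, our estimate of the arrivals relies on the explicit form of the reversed network, and an extension to regulated traffic or to general service times would need a replacement for that step.

\appendix
\begin{center}
{\LARGE\bf APPENDIX}
\end{center}

\section{Proof of Lemma~\ref{lem-reverse}}

A state $y$ of the network with the probe consists of a configuration $x$ of ordinary packets and a position of the probe in the queue of a node $h$ of the path. Let $\nu(y)=\pi(x)/\mu_h$, and let $y^*$ be the state with the order in each queue reversed. Reversing the queues does not change $\pi$ or $\nu$. We label transitions by the packet movement that causes them, so that a movement is recorded even if it leaves the state unchanged.

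Each transition $y\to y'$, with rate $r$, corresponds to exactly one transition $y'^*\to y^*$ of the reversed network, which undoes the movement. Its rate $\hat r$ satisfies
\begin{equation}
\nu(y)\,r=\nu(y')\,\hat r\ .
\label{eq-balance}
\end{equation}
This follows from Eqn.~(\ref{eq-reversed}) and the following table, where classes $k$ and $l$ belong to nodes $j$ and $j'$.
\begin{center}
\begin{tabular}{l|c|c|c}
Movement & $r$ & $\nu(y')/\nu(y)$ & $\hat r$\\ \hline
external arrival of class $l$ & $\gamma_l$ & $\lambda_l/\mu_{j'}$ & $\mu_{j'}\hat R_{l0}$\\
change from class $k$ to class $l$ & $\mu_jR_{kl}$ & $\lambda_l\mu_j/(\lambda_k\mu_{j'})$ & $\mu_{j'}\hat R_{lk}$\\
exit from class $k$ & $\mu_jR_{k0}$ & $\mu_j/\lambda_k$ & $\hat\gamma_k$\\
probe from node $h$ to node $h+1$ & $\mu_h$ & $\mu_h/\mu_{h+1}$ & $\mu_{h+1}$
\end{tabular}
\end{center}
The total transition rate $q(y)$ in state $y$, including the final departure of the probe, is $\sum_k\gamma_k$ plus the sum of the rates of the busy nodes. Summing Eqn.~(\ref{eq-traffic}) shows that $\sum_k\gamma_k=\sum_k\hat\gamma_k$. Thus, the reversed network has the same total rate in state $y^*$.

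Since the nodes are FIFO and the rates are bounded, the probe almost surely leaves after finitely many transitions. Consider a trajectory with states $y_0,\dots,y_N$, ordinary configurations $x_0,\dots,x_N$, holding times $s_0,\dots,s_N$, and transition rates $r_1,\dots,r_N$. The probe is last in the queue of node 1 in $y_0$, and first in the queue of node $H$ in $y_N$. The density of the trajectory is
\begin{equation}
\pi(x_0)\,\mu_H\prod_{i=1}^Nr_i\prod_{i=0}^Ne^{-q(y_i)s_i}
=\pi(x_N)\,\mu_1\prod_{i=1}^N\hat r_i\prod_{i=0}^Ne^{-q(y_i)s_i}\ .
\end{equation}
The equality uses $\pi(x_0)=\mu_1\nu(y_0)$, then Eqn.~(\ref{eq-balance}) for each transition, and finally $\mu_H\nu(y_N)=\pi(x_N)$. The right hand side is the density of the trajectory $y_N^*,\dots,y_0^*$ in the reversed network with a probe on the path $H,\dots,1$. This proves the first claim.

In particular, the ordinary packets have the distribution $\pi$ at time $\tau_H$. Up to time $\tau_i$, the process is the same as that for the shorter path $1,\dots,i$. Applying the result to that path proves the second claim for $i\ge1$, and for $i=0$ it holds by definition.
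\done

\begin{thebibliography}{99}

\bibitem{BK}
M.~Bal\'azs and J.~Komj\'athy.
Order of current variance and diffusivity in the rate one totally asymmetric zero range process.
{\em Journal of Statistical Physics}, 133:59--78, 2008.

\bibitem{BD}
O.~J. Boxma and H.~Daduna.
Sojourn times in queueing networks.
Report BS-R8916, CWI, Amsterdam, 1989.

\bibitem{Bremaud}
P.~Br\'emaud.
{\em Point Processes and Queues: Martingale Dynamics}.
Springer, 1981.

\bibitem{BLP}
A.~Burchard, J.~Liebeherr, and S.~Patek.
A calculus for end-to-end statistical service guarantees.
Technical Report CS-2001-19 (2nd revised version), University of Virginia, 2002.
Journal version: A min-plus calculus for end-to-end statistical service guarantees,
{\em IEEE Transactions on Information Theory}, 52(9):4105--4114, 2006.

\bibitem{Burke}
P.~J. Burke.
The output of a queuing system.
{\em Operations Research}, 4(6):699--704, 1956.

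\bibitem{CBL}
F.~Ciucu, A.~Burchard, and J.~Liebeherr.
Scaling properties of statistical end-to-end bounds in the network calculus.
{\em IEEE Transactions on Information Theory}, 52(6):2300--2312, 2006.

\bibitem{CM}
F.~Ciucu and S.~Mehri.
On the distribution of sojourn times in tandem queues.
In {\em ACM Sigmetrics}, 2025.

\bibitem{FIM}
G.~Fayolle, R.~Iasnogorodski, and I.~Mitrani.
The distribution of sojourn times in a queueing network with overtaking: reduction to a boundary problem.
In {\em Performance '83}, 1983.

\bibitem{Fidler}
M.~Fidler.
An end-to-end probabilistic network calculus with moment generating functions.
In {\em Proceedings of IEEE IWQoS}, 2006.

\bibitem{HN}
R.~Haji and G.~F. Newell.
A relation between stationary queue and waiting time distributions.
{\em Journal of Applied Probability}, 8(3):617--620, 1971.

\bibitem{Jackson}
J.~R. Jackson.
Networks of waiting lines.
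{\em Operations Research}, 5(4):518--521, 1957.

\bibitem{Kelly}
F.~P. Kelly.
{\em Reversibility and Stochastic Networks}.
Wiley, 1979.

\bibitem{KMYF}
P.~C. Kiessler, B.~Melamed, M.~Yadin, and R.~D. Foley.
Analysis of a three node queueing network.
{\em Queueing Systems}, 3:53--72, 1988.

\bibitem{KM}
C.~Knessl and J.~A. Morrison.
Heavy-traffic analysis of the sojourn time in a three node Jackson network with overtaking.
{\em Queueing Systems}, 8:165--182, 1991.

\bibitem{LZ}
T.~J. Lyons and W.~A. Zheng.
A crossing estimate for the canonical process on a Dirichlet space and a tightness result.
{\em Ast\'erisque}, 157--158:249--271, 1988.

\bibitem{Melamed}
B.~Melamed.
Sojourn times in queueing networks.
{\em Mathematics of Operations Research}, 7(2):223--244, 1982.

\bibitem{Reiman}
M.~I. Reiman.
The heavy traffic diffusion approximation for sojourn times in Jackson networks.
In {\em Applied Probability--Computer Science: The Interface}, volume~2. Birkh\"auser, 1982.

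\bibitem{SW}
A.~Shwartz and A.~Weiss.
{\em Large Deviations for Performance Analysis}.
Chapman and Hall, 1995.

\bibitem{SF}
B.~Simon and R.~D. Foley.
Some results on sojourn times in acyclic Jackson networks.
{\em Management Science}, 25(10):1027--1034, 1979.

\bibitem{WV}
J.~Walrand and P.~Varaiya.
Sojourn times and the overtaking condition in Jacksonian networks.
{\em Advances in Applied Probability}, 12(4):1000--1018, 1980.

\end{thebibliography}
\end{document}
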